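# Learned Regularization in Off-Policy TD and Q-Learning: Convergence under Realizability and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Temporal Difference (TD) learning with function approximation can diverge, and Manek and Kolter showed that $\ell_2$ regularization is no cure. The error can blow up at small regularization strengths, and it can be as bad as guessing zero at every strength. They left open whether an adaptive scheme could avoid these failures. We give such a scheme for fixed features and bounded rewards. It regularizes each prediction, and it learns the regularizer from the TD error at the same step size as the weights.

With a quadratic regularizer, each step has linear cost. If the features represent some stabilizing emphasis function and its product with the value function, then the time-averaged evaluation error obeys an on-policy bound, although no emphasis is estimated or applied.

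With a polynomial regularizer of even degree $p$, it suffices that the value function is linear in the features and that $\gamma^pC<1$, where $\gamma$ is the discount and $C$ bounds the one-step distribution shift. This covers control. In every finite communicating MDP with linear $Q^*$, the resulting form of epsilon-greedy Q-learning converges almost surely to $Q^*$, without Bellman completeness. The price is $O(k^{p-1})$ parameters for $k$ features, and an error rate of $T^{-1/(2p)}$ after $T$ steps. We show that the threshold $\gamma^pC=1$ is sharp for the equilibria of this scheme, and that every algorithm has a worst-case rate whose exponent degrades with the horizon.

## 1 Introduction

Temporal Difference (TD) learning estimates a value function by moving each prediction toward a target built from the next one. With linear features and on-policy samples, it converges with bounded error [22]. With off-policy samples it may diverge [3], or have an arbitrarily poor fixed point [11]. The combination of bootstrapping, function approximation and off-policy data is called the *deadly triad*.

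Many algorithms control the triad with an $\ell_2$ penalty of strength $\eta$. Manek and Kolter [14] showed how badly this can fail. A model can be *vacuous*, meaning that no $\eta$ makes it better than the zero function. Its error can have poles at small $\eta$. Regularizing a learned emphasis model can ruin the value model that relies on it, and similar failures appear in neural networks. They suggested that an adaptive scheme might avoid these problems, and argued that theory should bound the error at convergence.

We construct such a scheme and bound its error. In its simplest form, the prediction at input $x$ and the updates for TD error $\delta$ are

$$v=\frac{w^\top\phi(x)}{1+h^\top\psi(x)},\qquad w\leftarrow w+\alpha\,\delta\,\phi(x),\qquad h\leftarrow h-\alpha\,\delta\,v\,\psi(x).$$

The update for $w$ is ordinary TD. The term $h^\top\psi(x)$ is a state-dependent regularization strength, which grows when the TD error points toward zero. Both vectors may also carry an $\ell_2$ penalty.

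Our results, summarized in Table 1, develop four ideas.

**A learned regularizer can take the place of emphasis.** Many parameter vectors give the same ratio $v$, since the numerator and denominator can be multiplied by a common function $\omega(x)$. Measured by its distance to such a vector, the algorithm behaves like TD with samples reweighted by $\omega$. It is therefore enough that a stabilizing $\omega$, and its product with the value function, are representable. **Theorem 1** then bounds the time-averaged error by $O(\sqrt\eta)$ plus the usual step-size terms. For linearly independent features, this applies to every chain and every full-support sampling distribution.

**A higher degree removes the need for emphasis and covers control.** Suppose the one-step distribution shift is at most $C$, and the regularizer has even degree $p$ with $\gamma^pC<1$. **Theorem 2** bounds the time-averaged error by $O(\epsilon+\eta^{1/p})$ plus step-size terms, where $\epsilon$ is the sup-norm representation error. It holds for both TD and Q-learning, and the sampling distribution may drift arbitrarily within the shift bound.

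**Q-learning with this regularizer converges when $Q^*$ is linear.** With exact representation, $\eta=0$, decreasing steps and persistent exploration, the iterates themselves converge almost surely (**Theorem 3**). The number of parameters does not depend on the number of states.

**The dependence on the horizon cannot be removed.** The degree must exceed $\log C/\log(1/\gamma)$, which is large when $\gamma$ is near one. **Theorem 4** shows that below this degree the scheme can have a vacuous equilibrium at every $\eta$. It also shows that the same quantity limits the rate of every algorithm.

| | |
|---|---|
| **Example 1** | No schedule for $\eta$ rescues expected linear TD, even with linearly independent features. |
| **Theorem 1** | A quadratic regularizer gives on-policy error bounds if a stabilizing emphasis and its product with the values are representable. |
| **Theorem 2** | A degree-$p$ regularizer bounds the error of TD and Q-learning if $\gamma^pC<1$ and the values are nearly linear. |
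| **Theorem 3** | With exact representation, $\eta=0$ and persistent exploration, the predictions converge almost surely. |
| **Theorem 4** | The threshold on $p$ is sharp for equilibria, and a horizon-dependent exponent is unavoidable. |

Table 1: Summary of results.

## 2 Preliminaries and Notation

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, pairs $x=(s,a)$, transition probabilities $P(s'|x)$ and discount $\gamma\in(0,1)$. Rewards may be random. They are scaled so that $|r|\le1-\gamma$, which puts all values in $[-1,1]$.

For $u\in\mathbb R^{\mathcal A}$, let $\mathcal N_su=\sum_a\pi(a|s)u(a)$ when *evaluating* a policy $\pi$, and $\mathcal N_su=\max_au(a)$ for *control*. We wish to learn the solution $Q$ of the Bellman equation

$$Q(x)=(\mathcal TQ)(x):=\mathbb E\big[r+\gamma\,\mathcal N_{s'}Q(s',\cdot)\mid x\big].\tag{1}$$

For control, $Q=Q^*$. With a single action we recover the Markov chains of [14].

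Let $\bar\pi=\pi$ for evaluation and $\bar\pi\equiv1$ for control, and put $\bar P(x,x')=P(s'|x)\bar\pi(a'|s')$. By Jensen's inequality in the first case, and by bounding a maximum by a sum in the second,

$$|\mathcal N_su-\mathcal N_su'|^p\le\sum_a\bar\pi(a|s)\,|u(a)-u'(a)|^p\qquad(p\ge1).\tag{2}$$

At step $t$ we observe a pair $x_t$ and a fresh reward and next state $(r_t,s_t')$. We consider two ways of choosing $x_t$.

- **Replay.** The pair is drawn from a distribution $\mu_t$, which may depend on the past. The *shift* is at most $C$ if $\mu_t^\top\bar P\le C\mu_t^\top$ entrywise for all $t$. Every fixed $\mu$ with full support has finite shift.
- **Online.** The data form one trajectory, so $s_{t+1}=s_t'$. Actions may depend on the whole past. The shift is at most $C$ if each action $a$ always has conditional probability at least $\bar\pi(a|s)/C$. Epsilon-greedy exploration at rate $\xi$ has $C=|\mathcal A|/\xi$.

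We write $\|\cdot\|$ for the Euclidean norm and $\|f\|_\nu^2=\sum_x\nu(x)f(x)^2$.

## 3 Our Scheme

The obvious way to adapt regularization is to vary $\eta$ during training, so we first show that this is not enough. For evaluation with feature matrix $\Phi$, mean rewards $R$ and $D=\operatorname{diag}(\mu)$, let $A=\Phi^\top D(I-\gamma\bar P)\Phi$ and $b=\Phi^\top DR$. Expected linear TD is

$$w_{t+1}=w_t+\alpha_t(b-Aw_t-\eta_tw_t),\qquad w_0=0.$$

**Example 1.** Suppose $A$ has a negative real eigenvalue. Then there is an exactly representable $Q$ for which every iterate $w_t$, $t\ge1$, is worse than guessing zero, under every schedule with $\alpha_t>0$ and $0\le\alpha_t\eta_t\le1$. This can happen with linearly independent feature vectors.

*Details.* Let $Au=-\lambda u$ with $\lambda>0$, and choose the rewards so that $Q=\Phi u$. Then $b=-\lambda u$, and $w_t=c_tu$ with

$$c_{t+1}=(1-\alpha_t\eta_t+\alpha_t\lambda)c_t-\alpha_t\lambda.$$

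Hence $c_t<0$ for $t\ge1$, and $\|\Phi w_t-Q\|=(1-c_t)\|Q\|>\|Q\|$.

For an instance, take two states that both lead to the second. Let $\gamma=3/4$, $\mu=(3/4,1/4)$, and let the features be $(1,0)$ and $(2,1/4)$. Then $256A=\begin{pmatrix}-32&-28\\8&1\end{pmatrix}$, whose eigenvalues $(-31\pm\sqrt{193})/2$ are both negative. □

### 3.1 The TD error can train the regularizer.

The linear prediction $w^\top\phi(x)$ minimizes $v^2/2-v\,w^\top\phi(x)$ over $v$. We replace the fixed term $v^2/2$ by a learned regularizer $\Omega_h(x,v)$, which is a polynomial in $v$ and affine in $h$. Write $\theta=(w,h)$ and

$$J_\theta(x,v)=\Omega_h(x,v)-v\,w^\top\phi(x),\qquad J'_\theta(x,v)=\Omega_0'(x,v)-\theta^\top\Psi(x,v).\tag{3}$$

Primes on $J$ and $\Omega$ denote derivatives in $v$, and the second equation defines the vector $\Psi$. We do not require $\Omega_h$ to be convex.

A *prediction* at $x$ is a local minimizer of $J_\theta(x,\cdot)$ on $[-1,1]$. If there are several, we draw one uniformly at random. If the polynomial is constant, we predict zero.

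Step $t$ uses a prediction $v_t$ at $x_t$ and predictions $v_t'(a)$ at $(s_t',a)$. Under replay, all are drawn independently from $\theta_t$. Online, $v_t'$ is drawn from $\theta_t$ and is reused at the next step: $v_{t+1}=v_t'(a_{t+1})$. Starting from $\theta_0=0$, the update is

$$\delta_t=r_t+\gamma\,\mathcal N_{s_t'}v_t'-v_t,\qquad\theta_{t+1}=\Pi_\Theta\big[(1-\alpha_t\eta)\theta_t+\alpha_t\delta_t\Psi(x_t,v_t)\big].\tag{4}$$

Here $\eta\ge0$, and the step sizes are positive and non-increasing with $\alpha_0\eta\le1$. The map $\Pi_\Theta$ projects onto a closed convex set $\Theta$ containing zero. Unless we say otherwise, $\Theta$ is the whole space and there is no projection. Let $G=2\max_{x,\,|v|\le1}\|\Psi(x,v)\|$.

All our upper bounds start from the following inequality, which holds for every data sequence.

**Lemma 1.** Suppose $v_t$ was drawn from $\theta_{t-\tau}$, where negative indices are read as zero. For every $\theta^*\in\Theta$,

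$$\tfrac12\|\theta_{t+1}-\theta^*\|^2\le\tfrac12\|\theta_t-\theta^*\|^2+\alpha_t\Big[\delta_tJ'_{\theta^*}(x_t,v_t)+\tfrac\eta4\|\theta^*\|^2+2(1+\tau)G^2\alpha_{t-\tau}\Big].\tag{5}$$

*Proof.* The target $v_t+\delta_t$ lies in $[-1,1]$. So if $v_t$ was drawn from $\theta$, first-order optimality gives $\delta_tJ'_\theta(x_t,v_t)\ge0$. Write $\Psi_t=\Psi(x_t,v_t)$. By (3),

$$\langle\theta-\theta^*,\delta_t\Psi_t\rangle=\delta_t\big(J'_{\theta^*}-J'_\theta\big)(x_t,v_t)\le\delta_tJ'_{\theta^*}(x_t,v_t).\tag{6}$$

Since $|\delta_t|\le2$, we have $\|\delta_t\Psi_t\|\le G$, and induction gives $\eta\|\theta_t\|\le G$. Thus step $t$ has length at most $2G\alpha_t$, and $\|\theta_t-\theta_{t-\tau}\|\le2\tau G\alpha_{t-\tau}$. Projection does not increase distances, so

$$\tfrac12\|\theta_{t+1}-\theta^*\|^2\le\tfrac12\|\theta_t-\theta^*\|^2+\alpha_t\langle\theta_t-\theta^*,\delta_t\Psi_t-\eta\theta_t\rangle+2G^2\alpha_t^2.$$

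Now apply (6) with $\theta=\theta_{t-\tau}$, and use $\langle\theta^*-\theta_t,\theta_t\rangle\le\|\theta^*\|^2/4$. □

Both sampling models have $\tau\le1$. For $T$ steps of constant size $\alpha$, our bounds involve

$$\Delta=\frac{\eta\|\theta^*\|^2}{4}+4\alpha G^2+\frac{\|\theta^*\|^2}{2\alpha T}.\tag{7}$$

We also treat the analogue of the fixed points studied in [14]. Under replay with fixed $\mu$, call $\theta$ an *equilibrium* if $\mathbb E[\delta\Psi]=\eta\theta$. Taking expectations in (6) shows that every equilibrium satisfies

$$\mathbb E[-\delta J'_{\theta^*}(x,v)]\le\eta\langle\theta^*-\theta,\theta\rangle\le\eta\|\theta^*\|^2/4.\tag{8}$$

It remains to choose $\theta^*$ so that $-\delta J'_{\theta^*}$ measures the value error. The algorithm does not need to know this choice.

### 3.2 A quadratic regularizer gives off-policy TD an on-policy bound.

Fix an offset $c\ge0$ and regularizer features $\psi(x)$, and let

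$$\Omega_h(x,v)=\tfrac12\big(c+h^\top\psi(x)\big)v^2,\qquad\Psi(x,v)=\big(\phi(x),\,-v\,\psi(x)\big).\tag{9}$$

When $c+h^\top\psi(x)>0$, the prediction is $w^\top\phi(x)/(c+h^\top\psi(x))$ clipped to $[-1,1]$. The cost of a step is linear in the number of features.

Consider evaluation under replay with a fixed full-support $\mu$. Call a function $\omega>0$ *$\beta$-stabilizing*, for $0<\beta<1$, if $\nu(x)=\mu(x)\omega(x)$ satisfies

$$\gamma^2\nu^\top\bar P\le\beta^2\nu^\top.$$

On-policy, $\omega=1$ is $\gamma$-stabilizing. Off-policy, the emphatic weighting $\nu^\top=(1-\gamma)\sum_{j\ge0}\gamma^j\mu^\top\bar P^j$ satisfies $\gamma\nu^\top\bar P\le\nu^\top$. So a $\sqrt\gamma$-stabilizing function always exists [21, 8].

**Theorem 1.** In this setting, use the regularizer (9) with constant step size $\alpha$. Take any $\beta$-stabilizing $\omega$ and any $\theta^*=(w^*,h^*)\in\Theta$, and define the representation error

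$$\epsilon=\Big\|\,\omega^{-1}\big(|w^{*\top}\phi-\omega Q|+|c+h^{*\top}\psi-\omega|\big)\Big\|_\nu.$$

Then

$$\Big(\frac1T\sum_{t<T}\mathbb E\big[\omega(x_t)(v_t-Q(x_t))^2\big]\Big)^{1/2}\le\frac{2\epsilon}{1-\beta}+\sqrt{\frac{\Delta}{1-\beta}}.\tag{10}$$

The error at every equilibrium obeys the same bound with $\Delta=\eta\|\theta^*\|^2/4$. If $c=0$ and there is no projection, (10) also holds with $\Delta=2G\|\theta^*\|\sqrt{\alpha\eta+2/T}$.

*Proof.* Condition on $\theta_t$. Let $e(x)$ be the random error of the prediction at $x$. Write $\bar e(x)$ for its mean and $f_t(x)$ for its root mean square. By (1), the mean of $-\delta_t$ given $x_t=x$ and $v_t$ is $e(x)-\gamma(\bar P\bar e)(x)$. Jensen's inequality and the stabilizing property give

$$\|\gamma\bar P\bar e\|_\nu\le\beta\|\bar e\|_\nu\le\beta\|f_t\|_\nu.$$

Since $|v|\le1$, we can write

$$J'_{\theta^*}(x,v)=(c+h^{*\top}\psi(x))v-w^{*\top}\phi(x)=\omega(x)\big(v-Q(x)+\rho(x,v)\big),$$

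where $\|\max_v|\rho(\cdot,v)|\|_\nu\le\epsilon$. By the Cauchy–Schwarz inequality,

$$\mathbb E[-\delta_tJ'_{\theta^*}\mid\theta_t]=\sum_x\nu(x)\,\mathbb E\big[(e-\gamma\bar P\bar e)(e+\rho)\big]\ge(1-\beta)\|f_t\|_\nu^2-2\epsilon\|f_t\|_\nu.\tag{11}$$

Let $E$ be the left side of (10). Summing (5) over $t$ and using Jensen's inequality gives $(1-\beta)E^2-2\epsilon E\le\Delta$. For non-negative numbers and $p\ge1$,

$$E^p\le aE^{p-1}+b^p\quad\Longrightarrow\quad E\le a+b.\tag{12}$$

This proves (10). For an equilibrium, combine (11) with (8).

If $c=0$, then $J'_{\lambda\theta^*}=\lambda J'_{\theta^*}$. Applying (5) to $\lambda\theta^*$ and dividing by $\lambda$ replaces $\Delta$ with

$$\lambda\|\theta^*\|^2\Big(\frac\eta4+\frac1{2\alpha T}\Big)+\frac{4\alpha G^2}{\lambda}.$$

Minimizing over $\lambda>0$ gives the last claim. □

With $\omega=1$ and $\epsilon=\eta=0$, (10) has the form of the standard bound for on-policy TD [4]. Off-policy, the bound has no poles in $\eta$. If $\epsilon<(1-\beta)\|Q\|_\nu/2$, the model beats the zero function once $\eta$, $\alpha$ and $1/(\alpha T)$ are small. With $c=0$ this holds at every fixed $\eta$, because the predictions no longer depend on the scale of $\theta$.

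**When the representation error is zero.** Suppose the vectors $\phi(x)$ are linearly independent and $\psi=\phi$. Then every function is representable, so $\epsilon=0$ is attainable for every chain and every full-support $\mu$. This covers Example 1 and Baird's counterexample [3]. It also covers the last layer of any frozen network wide enough to give independent features.

For small feature sets, suppose $Q$ is linear in features $\phi_0$ and some stabilizing $\omega$ has the form $c+h^{*\top}\psi$. Then $\phi=\phi_0\otimes(1,\psi)$ gives $\epsilon=0$.

**Comparison with emphatic methods.** In the third example of [14], regularization distorts a learned emphasis, which then distorts the sampling distribution. Here $\omega$ appears only in the proof. No update is reweighted, and $h$ need not approach $h^*$.

**Markov data.** The theorem extends to a trajectory of a fixed behavior policy. Draw all predictions of step $t$ afresh from $\theta_{t-\tau}$. Suppose that, given the history at time $t-\tau$, the law of $x_t$ is within total variation $\zeta$ of $\mu$. Then (11), conditioned on that history, loses at most $4\zeta\max|J'_{\theta^*}|$. So (10) holds for the $\nu$-weighted error of these predictions, with $\Delta$ increased by $2\tau\alpha G^2+4(\zeta+\tau/T)\max|J'_{\theta^*}|$.

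### 3.3 A polynomial regularizer needs no emphasis and covers Q-learning.

Let $p\ge2$ be even, and choose feature vectors $\phi_1,\dots,\phi_{p-1}$. Take $\Omega_0=v^p/p$ and learn all lower coefficients, so that

$$J'_\theta(x,v)=v^{p-1}-\sum_{j=1}^{p-1}v^{p-1-j}\,\theta_{(j)}^\top\phi_j(x),\qquad\Psi(x,v)=\big(v^{p-1-j}\phi_j(x)\big)_{j=1}^{p-1}.\tag{13}$$

The last block of $\theta$ plays the role of $w$, and the others form $h$. When $p=2$ this is ordinary TD or Q-learning with clipped predictions.

Call a function $Q^\circ$ *representable* if $(Q^\circ)^j$ is linear in $\phi_j$ for each $j$. By the binomial theorem, there is then a $\theta^*$ with

$$J'_{\theta^*}(x,v)=(v-Q^\circ(x))^{p-1}.\tag{14}$$

There are two natural choices of features.

- **Wide features.** If the vectors $\phi(x)\in\mathbb R^k$ are linearly independent, take $\phi_j=\phi$. Every function is representable, using $(p-1)k$ parameters.
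- **Lifted features.** For arbitrary $\phi(x)\in\mathbb R^k$, take $\phi_j=\binom{p-1}{j}^{1/2}\phi^{\otimes j}$. Every linear function $w^{\circ\top}\phi$ is representable. By symmetry of the tensors, this uses fewer than $\binom{k+p-1}{p-1}$ distinct parameters.

**Theorem 2.** Consider evaluation or control, under replay or online sampling with shift at most $C$. Use the regularizer (13) with constant step size $\alpha$, and suppose $\beta:=\gamma C^{1/p}<1$. Let $Q^\circ$ be representable, with $\theta^*$ as in (14). Put $\epsilon=\|Q-Q^\circ\|_\infty$ and $K=(1+\|Q^\circ\|_\infty)^p$. Then

$$\Big(\frac1T\sum_{t<T}\mathbb E|v_t-Q(x_t)|^p\Big)^{1/p}\le\frac{3\epsilon}{1-\beta}+\Big(\frac{\Delta+K/(pT)}{1-\beta}\Big)^{1/p}.\tag{15}$$

The error at every equilibrium obeys the same bound with $\eta\|\theta^*\|^2/4$ in place of $\Delta+K/(pT)$.

For lifted features, suppose $\|\phi(x)\|\le1$, $\alpha\le1$, and $Q^\circ=w^{\circ\top}\phi$ with $\|w^\circ\|\le W$ and $W\ge1$. Then the right side of (15) is at most

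$$\frac{3\epsilon}{1-\beta}+2W^2\Big(\frac{\eta+8\alpha+1/(\alpha T)}{1-\beta}\Big)^{1/p}.\tag{16}$$

*Proof.* Let $e_t=v_t-Q^\circ(x_t)$ and $m_t=\mathcal N_{s_t'}v_t'-\mathcal N_{s_t'}Q^\circ(s_t',\cdot)$. Then

$$\delta_t=-e_t+\gamma m_t+\big(r_t+\gamma\,\mathcal N_{s_t'}Q^\circ(s_t',\cdot)-Q^\circ(x_t)\big).$$

Given the past, $x_t$ and $v_t$, the last term has mean $(\mathcal TQ^\circ-Q^\circ)(x_t)$. This is at most $(1+\gamma)\epsilon\le2\epsilon$ in absolute value. Young's inequality gives

$$\gamma|e_t|^{p-1}|m_t|\le\beta\Big(\frac{p-1}{p}|e_t|^p+\frac{|m_t|^p}{pC}\Big).$$

Write $\mathbb E_t$ for expectation given the history. Under replay, this history ends just before $x_t$ is drawn. Online, it includes $x_t$ and $v_t$. By (14),

$$\mathbb E_t[\delta_tJ'_{\theta^*}]\le\mathbb E_t\Big[-(1-\beta)|e_t|^p+2\epsilon|e_t|^{p-1}+\frac\beta p\Big(\frac{|m_t|^p}{C}-|e_t|^p\Big)\Big].\tag{17}$$

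*Replay.* By (2) and the shift bound, $\mathbb E_t|m_t|^p\le C\,\mathbb E_t|e_t|^p$. So the last term of (17) can be dropped. Set $U_t=\frac12\|\theta_t-\theta^*\|^2$.

*Online.* The next step reuses $v_t'(a)$ with probability at least $\bar\pi(a|s_t')/C$. So (2) gives $\mathbb E_t|m_t|^p\le C\,\mathbb E_t|e_{t+1}|^p$. Set

$$U_t=\tfrac12\|\theta_t-\theta^*\|^2+\frac\beta p\,\alpha_t\big(K-|e_t|^p\big).$$

The added term is non-negative because $|e_t|^p\le K$. Since $\alpha_{t+1}\le\alpha_t$, its increment is at most $\frac\beta p\alpha_t(|e_t|^p-|e_{t+1}|^p)$. In conditional expectation, this cancels the contribution of the last term of (17).

In both cases $U_t\ge0$, and Lemma 1 gives

$$\mathbb E_tU_{t+1}\le U_t-\alpha_t\,\mathbb E_t\big[(1-\beta)|e_t|^p-2\epsilon|e_t|^{p-1}\big]+\alpha_t\Big(\frac{\eta\|\theta^*\|^2}{4}+4G^2\alpha_{t-1}\Big).\tag{18}$$

Let $E^p=\frac1T\sum_{t<T}\mathbb E|e_t|^p$. Sum (18), using $U_0\le\|\theta^*\|^2/2+\alpha K/p$ and Jensen's inequality, to get

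$$(1-\beta)E^p\le2\epsilon E^{p-1}+\Delta+K/(pT).$$

Apply (12). Replacing $Q^\circ$ by $Q$ adds at most $\epsilon$, which proves (15). For an equilibrium, combine (17) with (8).

For lifted features, $\theta^*_{(j)}=-\binom{p-1}{j}^{1/2}(-w^\circ)^{\otimes j}$. Hence

$$\|\theta^*\|^2\le(1+W^2)^{p-1}\le\tfrac12(2W^2)^p,\qquad\|\Psi\|^2\le(v^2+\|\phi\|^2)^{p-1}\le2^{p-1},\qquad K\le(2W^2)^p.$$

Substituting these into (7) and (15) gives (16). □

Write $p_0=\log C/\log(1/\gamma)$, so that the condition on the degree is $p>p_0$. If $p\ge2p_0$, then $\beta\le\sqrt\gamma$, and the representation error is amplified by at most $6/(1-\gamma)$. For linear TD, this amplification can be unbounded even on a three-state chain with bounded shift [14].

The bound (16) does not depend on $k$, on the number of states, or on the conditioning of $A$. The tensors can also be avoided, because

$$\Psi(x,v)^\top\Psi(\tilde x,\tilde v)=\big(v\tilde v+\phi(x)^\top\phi(\tilde x)\big)^{p-1}-(v\tilde v)^{p-1}.$$

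If past samples are stored, the coefficients of $J'_{\theta_t}(x,\cdot)$ can be computed in $O(t(k+p))$ arithmetic operations.

### 3.4 With exact representation, the iterates converge.

The bounds so far are averages over time. We now consider the last iterate. Let $\hat Q_t(x)$ be any global minimizer of $J_{\theta_t}(x,\cdot)$ on $[-1,1]$.

Call exploration *persistent* if the following holds for some constant $\sigma>0$. Under replay, $\mu_t(x)\ge\sigma$ for all $t$ and $x$. Online, every action always has probability at least $\sigma$, and the MDP is communicating, meaning that every state can be reached from every other.

**Theorem 3.** Let $\eta=0$ and $\alpha_t=(t+1)^{-2/3}$, and let exploration be persistent. Assume either

- (a) the setting of Theorem 2 with $\epsilon=0$, or
- (b) the setting of Theorem 1 with $\epsilon=0$, $c=1$, $\psi\ge0$ and $\Theta=\{(w,h):h\ge0\}$.

Then, almost surely, $\theta_t$ is bounded and $\hat Q_t(x)\to Q(x)$ for every $x$.

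The proof is in Appendix A. A wrong local minimizer survives small changes in $\theta$, so it is drawn with positive probability whenever $\theta_t$ is nearby. Inequality (18) limits how long this can continue.

In particular, take any finite communicating MDP in which $Q^*$ is linear in $\phi$. Run epsilon-greedy exploration at rate $\xi$, with lifted features of any even degree $p>\log(|\mathcal A|/\xi)/\log(1/\gamma)$. Then $\hat Q_t\to Q^*$ almost surely, and so its greedy policy is optimal after finitely many steps.

### 3.5 The threshold on the degree is sharp.

**Theorem 4.** Fix $\gamma\in(0,1)$ and $C>1$. Consider Markov chains under replay with a fixed full-support $\mu$ of shift at most $C$, and with one feature satisfying $|\phi|\le1$ and $Q=\pm\phi\ne0$.

1. If $p$ is even and $\gamma^pC>1$, there is such a problem on which $\theta=0$ is an equilibrium of the lifted scheme (13) for every $\eta$. Expected updates started at zero therefore predict zero forever.
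2. For every algorithm and every $T\ge1$, there is such a problem on which its expected $L_1(\mu)$ error after $T$ transitions is at least $\frac12\gamma(1-\gamma)(2T)^{-1/p_0}$.

*Proof.* Use the cycle $0\to1\to\dots\to\ell\to0$ with $\mu_i\propto C^{-i}$. Its shift is at most $C$. Given $Q$, set the rewards to $R=(I-\gamma P)Q$.

(1) Let $\phi_i=Q_i=\kappa\lambda^i$, where $\kappa>0$ is small enough to meet the bounds on rewards and features. At $\theta=0$ every prediction is zero, and only the last block of $\Psi$ is nonzero. The expected update is therefore $\sum_i\mu_iR_iQ_i^{p-1}$, which is a positive multiple of

$$F(\lambda)=(1-\gamma\lambda)\sum_{i<\ell}\Big(\frac{\lambda^p}{C}\Big)^i+(1-\gamma\lambda^{-\ell})\Big(\frac{\lambda^p}{C}\Big)^\ell.$$

We have $F(1)>0$. Since $\gamma^pC>1$, we can choose $\lambda_1$ with $1/\gamma<\lambda_1<C^{1/p}$. For large $\ell$,

$$F(\lambda_1)\le1-\gamma\lambda_1+(\lambda_1^p/C)^\ell<0.$$

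So $F$ has a root in $(1,\lambda_1)$, which gives the required problem.

(2) Let $\ell=\lceil\log(2T)/\log C\rceil$, $\phi_i=(1-\gamma)\gamma^{\ell-i}$ and $Q=\pm\phi$. For both signs, the rewards vanish except at state $\ell$. Since $\mu_\ell\le C^{-\ell}$, with probability at least $1/2$ no sample starts there. On that event the data have the same law under both signs, and the two errors sum to at least $2(1-\gamma)\gamma^\ell$. One sign therefore has expected error at least $\frac12(1-\gamma)\gamma^\ell$. Finally, $\gamma^\ell\ge\gamma(2T)^{-1/p_0}$. □

By contrast, when $\gamma^pC<1$, Theorem 2 shows that every equilibrium on these problems has error $O(\eta^{1/p})$. With $\eta=0$ and $\alpha=T^{-1/2}$, it gives the rate $T^{-1/(2p)}$. This leaves a gap to the lower bound of about a factor of two in the exponent, which we do not close.

## 4 Related Work

Regularized TD and Q-learning can be made to converge by taking $\eta$ large enough [28, 12], and regularized gradient TD has been studied for singular $A$ [17]. Manek and Kolter [14] showed that the bias from regularization can make the solution useless. Example 1 and the first part of Theorem 4 build on their examples.

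Gradient TD [20] and LSTD find the ordinary TD fixed point without relying on its stability. Their accuracy depends on the inverse of $A$ [18, 1, 2], which may fail to exist even when the shift is bounded.

**Reweighting.** Emphatic methods [21, 29] and occupancy weighting [23] estimate a weight function and apply it to the updates. Kolter [11] instead projects the sampling distribution onto a stable set. Minimax methods already show that a realizable value function and suitable realizable weights are statistically sufficient [9]. Theorem 1 adds that a single-timescale semi-gradient update benefits from such weights without computing them.

**Control.** Existing guarantees for linear Q-learning require the behavior to be close to greedy in a strong sense [15], reach only stationary points [13], or pay for the failure of Bellman completeness [6]. BVFT [27] needs only realizability, and its sample complexity is polynomial in the horizon. However, it is a batch tournament over candidate functions, and it assumes that the data cover every individual transition distribution. We know of no earlier incremental Q-learning method, with memory independent of the number of states, that converges to $Q^*$ in stochastic MDPs from linear realizability and persistent exploration alone.

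**Sources of the technique.** Choosing a prediction so that one term of a potential function has a known sign, as in (6), is the idea behind defensive forecasting [26] and forecast hedging [7]. Lemma 1 adapts it to bootstrapped targets. Calibration has also been applied to Bellman equations in the batch setting [24].

Predicting through a regularized scalar problem follows [5], and omitting the derivative of the link function from the update follows the Isotron [10]. The use of $L_p$ norms to absorb distribution shift is due to Munos [16]. Telescoping along a trajectory appears in [19], and reusing the previous prediction appears in [25]. The second part of Theorem 4 is a standard rare-state argument. Our contribution is the learned regularizer, together with the choices of $\theta^*$ that turn Lemma 1 into off-policy value bounds.

## 5 Conclusion

Adaptive regularization can avoid the failures of $\ell_2$ regularization in off-policy TD, provided that it adapts to the state and to the prediction. Under the representation and coverage conditions above, the error bound grows smoothly with $\eta$ and falls to a multiple of the representation error. The same argument gives a convergent form of Q-learning.

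The results have limits. The predictions are nonlinear in the features, the features are fixed, and we report no experiments. The quadratic scheme is cheap, but it needs a representable emphasis and covers only evaluation. The polynomial scheme removes both restrictions, but its degree grows with the horizon, so its guarantees are mainly theoretical when $\gamma$ is near one. Whether the mechanism survives when hidden layers are trained remains open.

## A Proof of Theorem 3

Let $e_t=v_t-Q(x_t)$, and set $p=2$ in case (b).

**The weighted errors are summable.** In case (a), use (18). In case (b), use (5) and (11), with $U_t=\frac12\|\theta_t-\theta^*\|^2$. Either way $U_t\ge\frac12\|\theta_t-\theta^*\|^2$, and for some $c_1>0$,

$$\mathbb E_tU_{t+1}\le U_t-c_1\alpha_t\,\mathbb E_t|e_t|^p+4G^2\alpha_{t-1}^2.$$

Since $\sum_t\alpha_t^2<\infty$, the process $U_t+4G^2\sum_{j\ge t}\alpha_{j-1}^2$ is a non-negative supermartingale. Hence $\theta_t$ is almost surely bounded. Summing expectations also gives

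$$\sum_t\alpha_t\,\mathbb E|e_t|^p<\infty.\tag{19}$$

**Wrong minimizers persist.** Call $\theta\in\Theta$ *bad* if, for some $x$, the function $J_\theta(x,\cdot)$ has a local minimizer $\tilde v\ne Q(x)$ on $[-1,1]$.

Under either assumption, $J_\theta(x,\cdot)$ is a non-constant polynomial of degree $p$ for every $\theta\in\Theta$. It therefore has at most $p+1$ local minimizers, and each is strict.

Fix a bad $\theta$. Choose a small closed interval $I$ that is a neighborhood of $\tilde v$ relative to $[-1,1]$. We may take $I$ at distance $d>0$ from $Q(x)$, with $J_\theta(x,\cdot)$ strictly larger on the relative boundary of $I$ than at $\tilde v$. By continuity, there is a $\varrho>0$ such that this strict inequality holds for every $\theta'\in\Theta$ within $3\varrho$ of $\theta$. Each such $\theta'$ then has a local minimizer in $I$. Its prediction at $x$ is wrong by at least $d$ with probability at least $1/(p+1)$.

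**The iterates spend little time near a bad point.** Let $N=|\mathcal S|$, and take $t$ large enough that $2NG\alpha_t\le\varrho$. If $\|\theta_t-\theta\|<2\varrho$, then $\theta_t,\dots,\theta_{t+N}$ all lie within $3\varrho$ of $\theta$.

Under replay, $x_{t+1}=x$ with probability at least $\sigma$. Online, some path of at most $N-1$ transitions leads from $s_{t+1}$ to the state of $x$, and the trajectory follows it with probability bounded below. On arrival, the predictions are drawn. The action of $x$ is then chosen with probability at least $\sigma$, whatever was drawn.

In both cases there is a $c_2>0$ such that, for all large $t$,

$$\sum_{j=1}^N\mathbb E|e_{t+j}|^p\ge c_2\Pr\big(\|\theta_t-\theta\|<2\varrho\big).$$

Since $\alpha_t\le(N+1)\alpha_{t+j}$ for $j\le N$, (19) implies

$$\sum_t\alpha_t\,\mathbf 1\{\|\theta_t-\theta\|<2\varrho\}<\infty\quad\text{almost surely.}\tag{20}$$

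**No limit point is bad.** Suppose $\|\theta_t-\theta\|<\varrho$ infinitely often. If the iterates eventually stay within $2\varrho$ of $\theta$, the sum in (20) diverges because $\sum_t\alpha_t=\infty$. Otherwise they cross from distance below $\varrho$ to distance at least $2\varrho$ infinitely often. Step $t$ has length at most $2G\alpha_t$, so each crossing adds at least $\varrho/(2G)$ to the sum. Both cases contradict (20).

Thus, almost surely, the open ball of radius $\varrho$ around $\theta$ is visited only finitely often. The parameter space is finite-dimensional, so countably many such balls cover the bad set. Almost surely, then, no limit point of $(\theta_t)$ is bad.

**The predictions converge.** Suppose $\hat Q_t(x)$ does not converge to $Q(x)$. By boundedness, there is a subsequence along which $\theta_t\to\theta$ and $\hat Q_t(x)\to\tilde v\ne Q(x)$. By continuity, $\tilde v$ is a global minimizer of $J_\theta(x,\cdot)$. So $\theta$ is a bad limit point, and this happens with probability zero. □
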